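\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{booktabs,tabularx,tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{claim}{Claim}
\newenvironment{proofclaim}{\noindent{\em Proof of the claim.}}{\hfill$\diamond$\medskip}

\newcommand{\ccMAR}{\textsc{CC-MAR}}
\newcommand{\PS}{\mathcal{P}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\terminals}{\mathcal{T}}

\title{A Short Proof of PLS-Completeness for\\ Multi-Agent Routing under Crossing Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Crossing Cost Multi-Agent Routing (\ccMAR), each of $k$ agents picks a path in a weighted mixed graph and pays for the agents that traverse its undirected edges in the opposite direction. Hanaka, Melissinos, and Ono introduced this game and classified the complexity of its pure Nash equilibria. An equilibrium always exists, one can be found in polynomial time if the weights are polynomially bounded, and finding one is PLS-complete for weights written in binary.

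We give a short proof of this classification. The hardness part is a direct reduction from local Max-Cut, with no intermediate game and no gadget replacements. It also shows that the problem stays PLS-complete on planar mixed graphs of maximum degree three without mixed cycles. On the optimization side, a single dynamic program finds a routing of minimum total cost in time $(|A|+2)^{2k}$ times a polynomial, where $A$ is the set of arcs. This replaces two algorithms of the original paper and lowers the exponent of its XP algorithm from $O(k^2)$ to $O(k)$.
\end{abstract}

\section{Introduction}

Robots that share narrow corridors can follow one another with little trouble, but they lose time when they meet head-on. Multi-Agent Path Finding~\cite{Stern19} rules out such meetings by means of a common schedule. When there is no common clock, one can instead fix only the routes and charge for every meeting that might occur.

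Hanaka, Melissinos, and Ono~\cite{HMO26} formalized this idea as \textbf{Crossing Cost Multi-Agent Routing (\ccMAR)}. Arcs are free, and two agents that use an undirected edge in opposite directions each pay its weight. We take as their main theorem the classification of the equilibrium problem: pure Nash equilibria always exist, they are easy to find when the weights are small, and finding one is PLS-complete in general \cite[Theorems~1, 4, and~5]{HMO26}.

Most of the work lies in the hardness statement. The argument in~\cite{HMO26} starts from quadratic threshold games, whose hardness is in turn derived from local Max-Cut~\cite{ARV08}. It builds a directed grid with threshold arcs, substitutes one kind of gadget for arcs and another for vertices, and adds an auxiliary agent to every gadget. We show that the threshold games and both substitutions can be dropped.

\subsection{Our contribution}

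Table~\ref{tab:results} lists what we prove. The only external result used in the proofs is the PLS-completeness of local Max-Cut~\cite{SY91}.

\begin{table}[t]
\centering
\caption{Results proved in this paper.}
\label{tab:results}
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\linewidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
\textbf{Problem} & \textbf{Stated in~\cite{HMO26}} & \textbf{Here}\\
\midrule
Convergence & At most $w_{\max}k^2|E|$ moves & At most $\binom k2w_{\max}|E|$ moves\\
Equilibrium, polynomial weights & Polynomial time & Polynomial time\\
Equilibrium, binary weights & PLS-complete & PLS-complete, even if planar, subcubic, and acyclic\\
Minimum total cost & $|V|^{O(k^2)}$ and $|A|^{O(k|A|)}$, up to polynomial factors & $(|A|+2)^{2k}$, up to polynomial factors\\
\bottomrule
\end{tabularx}
\end{table}

Our reduction uses two copies of a triangular wall, one for each side of the cut. The rows of the wall are undirected paths. Agent $i$ is meant to run along row $i$ from left to right and then to descend, taking one step to the left in every lower row. Any two agents in the same copy then meet head-on on exactly one edge, which carries their Max-Cut weight. One extra agent per row walks that row from right to left, and this makes every unintended route strictly dominated. An $n$-vertex instance needs $3n-2$ agents, compared with $\Theta(n^2)$ in~\cite{HMO26}.

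The reduction also closes a gap. In the resource gadget as described in the text of \cite[proof of Theorem~5]{HMO26}, all incoming arcs are attached to one end of an edge and all outgoing arcs to the other end. Two main agents therefore traverse this edge in the same direction. Each crosses the auxiliary agent, but they do not cross each other, although the argument needs them to. The theorem itself is correct, as we show below.

Finally, we treat the principal optimization result of~\cite{HMO26}, the XP algorithm for the parameter $k$. One sweep through the graph yields both this result and fixed-parameter tractability in $|A|+k$, with better bounds. We do not revisit the price of anarchy or the other parameterizations studied in that paper.

\subsection{Related work}

\paragraph{Congestion Games}
Potential arguments for pure equilibria go back to Rosenthal~\cite{Rosenthal73}, and the use of the total crossing cost as a potential is from~\cite{HMO26}. Fabrikant, Papadimitriou, and Talwar~\cite{FPT04} proved PLS-completeness for network congestion games. Ackermann, R\"oglin, and V\"ocking~\cite{ARV08} gave a much shorter proof, using a triangular grid in which lower rows are more expensive and each player follows a row and then a column. We borrow this layout, as does~\cite{HMO26}. Related reductions appear in~\cite{GGM22,APY26}.

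Representing the two sides of a cut by two copies of one network is also a known device. Fotakis et al.~\cite{Fotakis20} use it for weighted congestion games, where they also use exponentially separated scales to force routes. The idea of charging a toll through an agent that has only one path is from~\cite{HMO26}. Our contribution is the wall that combines these ideas for crossing costs. Its rows carry both the tolls and the interactions, and one agent collects all tolls of a row.

\paragraph{Steiner Orientation}
A routing of cost zero exists exactly when the edges can be oriented so that each source reaches its sink. This is the \textsc{Steiner Orientation} problem, which is NP-complete~\cite{AH02}. Cygan, Kortsarz, and Nutov~\cite{CKN13} solve it in time $|V|^{O(k)}$. Our dynamic program adapts their approach of contracting cycles and processing the remaining trees in topological order, which is in the spirit of the pebbling algorithm of Fortune, Hopcroft, and Wyllie~\cite{FHW80}. Under the Exponential Time Hypothesis, \textsc{Steiner Orientation} has no $f(k)|V|^{o(k)}$-time algorithm for any computable $f$~\cite{CFS19}. Under that hypothesis, our exponent $O(k)$ is thus optimal up to a constant factor.

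\section{Preliminaries}

\paragraph*{Notation and Problem Setting.}
A mixed graph $G=(V,E,A)$ has undirected \emph{edges} $E$ and directed \emph{arcs} $A$. Each edge $e$ has a positive integer weight $w_e$, written in binary, and $w_{\max}$ is the largest weight. A path repeats no vertex, may traverse edges either way, and traverses arcs forwards. It records which edge or arc it takes at each step. (If paths are read as vertex sequences, as in~\cite{HMO26}, first delete every arc parallel to an edge.) A \emph{mixed cycle} is a closed walk that traverses arcs forwards and repeats no edge, arc, or vertex, apart from returning to its start. We call $G$ \emph{acyclic} if it has no mixed cycle. Planarity and degrees refer to the underlying undirected graph.

For paths $P$ and $Q$, let $\cost(P,Q)=\cost(Q,P)$ be the total weight of the edges that they traverse in opposite directions. We say that they \emph{cross} on these edges.

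\medskip
\noindent\fbox{\begin{minipage}{.96\linewidth}
Crossing Cost Multi-Agent Routing (\ccMAR)~\cite{HMO26}\\
\textbf{Input:} A weighted mixed graph $G$ and a list $\terminals$ of pairs $(s_i,t_i)$, $i\in[k]$, such that each $t_i$ is reachable from $s_i$.\\
\textbf{Strategy profile:} A tuple $\PS=(P_1,\dots,P_k)$, where $P_i$ is an $s_i$-$t_i$ path.\\
\textbf{Cost of agent $i$:} $\cost_i(\PS)=\sum_{j\ne i}\cost(P_i,P_j)$.\\
\textbf{Total cost:} $\cost(\PS)=\sum_{i<j}\cost(P_i,P_j)$.
\end{minipage}}
\medskip

In an \emph{improving move}, one agent changes its path and strictly lowers its own cost. A (pure) \emph{Nash equilibrium} is a profile that admits no improving move.

\paragraph*{Local Search.}
A local search problem belongs to PLS~\cite{JPY88} if three tasks take polynomial time: finding an initial solution, recognizing and evaluating a solution, and finding a better neighbor or reporting that none exists. A PLS-reduction maps instances forwards and solutions backwards in polynomial time, and it must take local optima back to local optima.

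An instance of \emph{local Max-Cut} consists of nonnegative integers $c_{ij}=c_{ji}$ for distinct $i,j\in[n]$. The task is to find $\sigma\in\{0,1\}^n$ such that moving a single vertex does not increase the weight of the cut, that is,
\begin{equation}\label{eq:local}
\sum_{j\ne i:\ \sigma_j=\sigma_i}c_{ij}\ \le\ \sum_{j:\ \sigma_j\ne\sigma_i}c_{ij}
\qquad\text{for all }i\in[n].
\end{equation}

\begin{theorem}[Sch\"affer and Yannakakis~\cite{SY91}]\label{thm:maxcut}
Local Max-Cut, with weights written in binary, is PLS-complete.
\end{theorem}

We may assume that every $c_{ij}$ is positive. Indeed, replace each $c_{ij}$ by $nc_{ij}+1$. A violation of~\eqref{eq:local} is then scaled to at least $n$, and the added ones offset at most $n-1$ of it. So every local optimum of the new instance is a local optimum of the old one.

\section{Game Theoretic Results}

\subsection{Existence and convergence of a Nash equilibrium}

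\begin{theorem}\label{thm:exist}
Every sequence of improving moves has length at most $\binom k2w_{\max}|E|$. Hence a Nash equilibrium exists. Moreover, every profile of minimum total cost is a Nash equilibrium.
\end{theorem}

\begin{proof}
The terms of $\cost(\PS)$ that involve $P_i$ add up to $\cost_i(\PS)$. A move by agent $i$ therefore changes these two quantities by the same amount. So every improving move lowers the total cost, which is an integer between $0$ and $\binom k2w_{\max}|E|$.
\end{proof}

\subsection{Computing a Nash equilibrium}

\begin{theorem}\label{thm:verify}
Given a profile, $k$ shortest-path computations suffice to find an improving move or to certify that there is none.
\end{theorem}

\begin{proof}
Fix an agent $i$. Give each arc length $0$. Give each direction of an edge $e$ length $w_e$ times the number of other agents that traverse $e$ in the reverse direction. The length of an $s_i$-$t_i$ path is what agent $i$ would pay for it, so it suffices to compare $P_i$ with a shortest path.
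\end{proof}

\begin{corollary}
If $w_{\max}$ is polynomially bounded in the input size, then a Nash equilibrium can be found in polynomial time.
\end{corollary}

We now come to the main result.

\begin{theorem}\label{thm:pls}
Finding a Nash equilibrium in \ccMAR{} is PLS-complete, even on planar acyclic mixed graphs of maximum degree three.
\end{theorem}

\begin{proof}
Take the total cost as the objective, and call two profiles neighbors if they differ in one path. By the proof of Theorem~\ref{thm:exist}, the local optima are the Nash equilibria. Graph search gives an initial profile, so the problem is in PLS by Theorem~\ref{thm:verify}.

For hardness, take an instance of local Max-Cut with $n\ge2$ and positive weights $c_{ij}$, and put $D=2n^2+\max c_{ij}$. The \emph{wall} has $n$ rows, numbered from top to bottom (see Figure~\ref{fig:wall}). From left to right, \emph{row $i$} is the undirected path
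\[
a_{i1}-b_{i1}-a_{i2}-b_{i2}-\dots-b_{i,i-1}-a_{ii}.
\]
For $j<i$, the \emph{light} edge $\{a_{ij},b_{ij}\}$ has weight $c_{ij}$, and the \emph{heavy} edge $\{b_{ij},a_{i,j+1}\}$ has weight $D^i$. The arcs of the wall are $(a_{ij},b_{i+1,j})$ for $j\le i<n$. The vertices with second index $j$ form \emph{column $j$}, which is the path
\[
a_{jj}\to b_{j+1,j}-a_{j+1,j}\to\dots\to b_{nj}-a_{nj}.
\]
Note that only heavy edges join different columns.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=1.45cm,y=1.1cm,>=stealth]
\foreach \row in {1,...,4}{
  \node (s\row) at (0,-\row) {$s_{\row}$};
  \node (t\row) at (2*\row-1,-5) {$t_{\row}$};
  \foreach \col in {1,...,\row}{
    \node (a\row\col) at (2*\col-1,-\row) {$a_{\row\col}$};}
}
\foreach \row/\col/\prv/\nxt in {2/1/1/2,3/1/2/2,3/2/2/3,4/1/3/2,4/2/3/3,4/3/3/4}{
  \node (b\row\col) at (2*\col,-\row) {$b_{\row\col}$};
  \draw (a\row\col) -- node[below]{\scriptsize$c_{\row\col}$} (b\row\col);
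  \draw[line width=2pt] (b\row\col) -- node[below]{\scriptsize$D^{\row}$} (a\row\nxt);
  \draw[->] (a\prv\col) -- (b\row\col);
}
\foreach \row in {1,...,4}{
  \draw[->] (s\row) -- (a\row1);
  \draw[->] (a4\row) -- (t\row);
}
\end{tikzpicture}
\caption{One wall and the terminals for $n=4$. Heavy edges are thick. The hook of agent $2$ is $s_2,a_{21},b_{21},a_{22},b_{32},a_{32},b_{42},a_{42},t_2$. It crosses the hook of agent $3$ on $\{a_{32},b_{32}\}$.}
\label{fig:wall}
\end{figure}

The graph $G$ consists of two disjoint walls $W_0,W_1$ and vertices $s_i,t_i$ for $i\in[n]$, with the arcs $(s_i,a_{i1})$ and $(a_{ni},t_i)$ added for both walls. \emph{Main agent} $i$ travels from $s_i$ to $t_i$. In each wall, every row $i\ge2$ also has a \emph{guard}, an agent that travels from $a_{ii}$ to $a_{i1}$. All weights have polynomially many bits, so the construction takes polynomial time.

No path can move up a row or pass from one wall to the other. In particular, the only strategy of a guard is to walk its row leftwards. The \emph{hook} of main agent $i$ in a wall is the $s_i$-$t_i$ path that follows row $i$ and then column $i$.

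\begin{claim}\label{claim:hook}
Whatever the other agents do, each of the two hooks of agent $i$ is strictly cheaper for it than any $s_i$-$t_i$ path that is not a hook.
\end{claim}

\begin{proofclaim}
A hook has $n+i-2<2n$ edges. Each has weight at most $D^i$ and is used by at most $n$ other agents, namely $n-1$ main agents and one guard. So a hook costs less than $2n^2D^i\le D^{i+1}$.

Now let $P$ be any $s_i$-$t_i$ path of cost less than $D^{i+1}$. It cannot traverse a heavy edge rightwards below row $i$, since crossing the guard there costs at least $D^{i+1}$. Hence its column never increases below row $i$. As $P$ exits the wall from column $i$, it must reach column $i$ within row $i$, and it must then stay in that column. Thus $P$ is a hook.
\end{proofclaim}

\begin{claim}\label{claim:cost}
If every main agent $j$ uses its hook in $W_{\sigma_j}$, then main agent $i$ pays
\[
K_i+\sum_{j\ne i:\ \sigma_j=\sigma_i}c_{ij},
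\]
where $K_i$ is the total weight of row $i$, which is the same in both walls.
\end{claim}

\begin{proofclaim}
Agent $i$ crosses the guard of its own row on every edge of that row, which costs $K_i$. In lower rows it moves only leftwards, so it crosses no other guard. For $j<i$, the hooks of $i$ and $j$ in the same wall share only the edge $\{a_{ij},b_{ij}\}$, where row $i$ meets column $j$. Agent $i$ traverses it rightwards and agent $j$ leftwards, so each pays $c_{ij}$. Hooks in different walls share no edge.
\end{proofclaim}

Map a profile to $\sigma\in\{0,1\}^n$, where $W_{\sigma_i}$ is the wall used by main agent $i$. In a Nash equilibrium, all main agents use hooks by Claim~\ref{claim:hook}. None of them gains by switching to its other hook, and by Claim~\ref{claim:cost} this is exactly condition~\eqref{eq:local}. So we have a PLS-reduction, and hardness follows from Theorem~\ref{thm:maxcut}.

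It remains to check the restrictions on $G$. It is acyclic because the rows are paths and every arc goes down, leaves some $s_i$, or enters some $t_i$. Each vertex has degree at most three. Finally, draw $a_{ij}$, $b_{ij}$, $s_i$, $t_i$ at $(2j-1,-i)$, $(2j,-i)$, $(0,-i)$, $(2i-1,-n-1)$, respectively, as in Figure~\ref{fig:wall}. This embeds one wall in the rectangle $[0,2n]\times[-n-1,0]$, with all $s_i$ and $t_i$ on the boundary. Gluing two such rectangles along their boundaries embeds $G$ in the sphere.
\end{proof}

\section{Minimum-Cost Solution via Parameterization}

We turn to minimizing the total cost. The first step is the cycle contraction used in~\cite{CKN13,HMO26}, which we prove for completeness. In this section we allow parallel edges and arcs.

\begin{observation}\label{obs:acyclic}
Minimizing the total cost reduces in polynomial time to the case of acyclic graphs, without increasing $k$ or $|A|$.
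\end{observation}

\begin{proof}
A mixed cycle $C$, if there is one, can be found as follows. For each edge or arc that can be traversed from $u$ to $v$, test whether $v$ reaches $u$ without it. Contract $C$ to a vertex $z$ and delete the resulting loops.

A profile of the old graph gives one of the new graph: in each path, replace the part between its first and last vertices on $C$ by $z$. This does not increase the cost. Conversely, expand each visit to $z$ into a segment of $C$, always following the direction of $C$. These segments cross nothing, so the cost is unchanged. Repeat until no mixed cycle is left.
\end{proof}

\begin{theorem}\label{thm:xp}
A profile of minimum total cost can be computed in time $(|A|+2)^{2k}N^{O(1)}$, where $N$ is the input size. In particular, the problem is solvable in time $|V|^{O(k)}N^{O(1)}$, and it is fixed-parameter tractable in $|A|+k$.
\end{theorem}

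\begin{proof}
By Observation~\ref{obs:acyclic}, assume that $G$ is acyclic. Then the components of $(V,E)$ are trees. The arcs form no directed cycle or loop on the set of these trees, because paths inside the trees would complete it to a mixed cycle. So we can number the trees $T_1,\dots,T_r$ in such a way that every arc leads to a later tree.

Place each agent $i$ at $s_i$ and play $r$ rounds. In round $h$, the agents outside $T_h$ stay where they are. Each agent $i$ in $T_h$ either walks within $T_h$ to the tail of an arc and takes that arc, or, if $t_i\in T_h$, walks within $T_h$ to $t_i$. These walks follow the unique paths in $T_h$. The \emph{price} of the round is the sum of their pairwise crossing costs.

Every path in $G$ visits the trees in increasing order and meets each of them in at most one subpath. Hence the plays that bring every agent $i$ to $t_i$ are exactly the strategy profiles. The edges of $T_h$ are used only in round $h$, so the total cost of a profile is the sum of the prices of its rounds.

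Between rounds, agent $i$ is at $s_i$, at $t_i$, or at the head of an arc. There are thus at most $(|A|+2)^k$ tuples of positions, and each allows at most $(|A|+1)^k$ ways to play the next round. A cheapest play is a shortest path in the layered digraph whose nodes are the pairs (round, tuple of positions). It can be found within the stated time. The second bound follows from $|A|\le|V|^2$ in the input graph.
\end{proof}

\section{Conclusion}

The PLS-hardness of \ccMAR{} follows from two facts about a wall: hooks strictly dominate all other routes, and any two hooks in the same wall cross on exactly one edge. The resulting instances are planar, subcubic, and acyclic. Their treewidth grows with $n$, so it is natural to ask whether equilibria remain hard to find on graphs of bounded treewidth. On the optimization side, Theorem~\ref{thm:xp} does not settle the question of~\cite{HMO26} whether the problem is fixed-parameter tractable in $|A|$ alone.

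\end{document}
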